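\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\simplex}{\Delta_\Y}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\risk}[1]{\underline{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}

\title{Universality and Hardness of\\ Low-Dimensional Polyhedral Surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every discrete loss is embedded by a polyhedral surrogate, and such a surrogate can be written down explicitly. We ask whether this can also be done in the smallest possible prediction dimension. Already in the plane, the task contains that of solving arbitrary polynomial equations. From any bounded polynomial system we construct, in polynomial time, an integer-valued loss with the following property: it has a consistent two-dimensional polyhedral surrogate with coefficients in a given field exactly when the system has a solution in that field, and in that case the surrogate can be an embedding. A consistent two-dimensional convex surrogate exists whether or not the system is solvable. It follows that deciding whether the embedding dimension is at most $d$ is complete for the existential theory of the reals, for every fixed $d\ge2$. Moreover, any real algebraic number can be forced into the coefficient field of an optimal polyhedral surrogate, and insisting on rational coefficients can raise the embedding dimension from $3k$ to $4k$.
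\end{abstract}

\section{Introduction}

Learning algorithms for discrete prediction tasks rarely minimize the loss by which they are judged. They minimize a convex surrogate on $\reals^d$ and translate the result with a link function. One wants the surrogate to be consistent, and one wants the \emph{prediction dimension} $d$ to be small, as it counts the real-valued functions to be learned.

The embedding framework of Finocchiaro, Frongillo, and Waggoner~\cite{ffw22} meets the first goal in full generality. It turns any discrete loss on $n$ labels into a consistent polyhedral surrogate of dimension $n-1$. The construction is a convex conjugation, so a rational target yields a rational surrogate. Particular targets can be embedded in far fewer dimensions, a well-known case being classification with an abstain option~\cite{rta18}. Accordingly, the conference version of the framework asks whether one can construct an embedding of minimum dimension~\cite{ffw19}, and the full version raises the possibility that this \emph{embedding dimension} is optimal among all convex surrogates~\cite[\S~8]{ffw22}.

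The evidence from dimension one is encouraging. There, embeddability has a simple characterization, and it coincides with indirect elicitation by a convex loss~\cite{ffw20}. For $d\ge2$, the same work characterizes embeddability and derives a quadratic feasibility program as a necessary condition. Other lower bounds on prediction dimension~\cite{ra16,ffw21}, including recent ones for the F1 and Jaccard losses~\cite{zhang26a,zhang26b}, apply to all convex surrogates alike. We know of no published result that determines the complexity of embedding dimension, or the numbers needed to write an optimal embedding.

We show that the framework cannot be both simple and dimension-optimal once $d\ge2$. Our main result, proved in \S~\ref{sec:encode}, concerns \emph{bounded systems}: polynomial systems in a normal form whose real solutions lie in a given box (Definition~\ref{def:system}).

\begin{theorem}\label{thm:main}
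Fix $d\ge2$. From a bounded system $S$, one can compute in polynomial time an integer-valued discrete loss $\ell$ which has a calibrated convex surrogate on $\reals^d$, and for which the following are equivalent for every subfield $\F\subseteq\reals$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(i)] $S$ has a solution over $\F$.
\item[(ii)] Some polyhedral loss on $\reals^d$ with coefficients in $\F$ embeds $\ell$.
\item[(iii)] Some polyhedral loss on $\reals^d$ with coefficients in $\F$ has a calibrated link to $\ell$.
\end{enumerate}
\end{theorem}

Condition (iii) allows any number of affine pieces and any link. Thus the obstruction cannot be avoided by embedding a finer loss and linking through it. It does disappear if one gives up piecewise linearity, so it is a limitation of the framework itself.

In \S~\ref{sec:apps} we draw two kinds of consequences. The first concerns $\ER\supseteq\mathrm{NP}$, the class of problems reducible in polynomial time to the solvability of polynomial equations and inequalities over the reals.

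\begin{theorem}\label{thm:complexity}
For each fixed $d\ge2$, it is $\ER$-complete to decide whether an integer loss matrix has embedding dimension at most $d$, and $\ER$-hard to decide whether it has a calibrated polyhedral surrogate on $\reals^d$. Both problems remain hard for targets promised to have a calibrated convex surrogate on $\reals^d$.
\end{theorem}

The second kind needs no complexity assumption.

\begin{theorem}\label{thm:coefficients}
Let $\alpha$ be a real algebraic number and let $k\ge1$. For each of the following, there is an integer-valued discrete loss $\ell$ satisfying it.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] $\ell$ embeds in $\reals^2$, and the coefficients of every calibrated polyhedral surrogate on $\reals^2$ generate a field containing $\alpha$.
\item[(b)] $\ell$ has size $k^{O(1)}$ and embeds in $\reals^2$ with rational coefficients, but every calibrated rational polyhedral surrogate on $\reals^2$ has a coefficient with $\Omega(2^k)$ bits.
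\item[(c)] $\ell$ embeds in $\reals^{3k}$, but every embedding with rational coefficients has dimension at least $4k$.
\end{enumerate}
\end{theorem}

Behind these results is a rigidity property of the plane (\S~\ref{sec:planar}). Our targets ask a list of binary questions. Any calibrated planar polyhedral surrogate must assign a single vector to each question, namely the displacement that changes its answer. Suitable labels then impose algebraic relations on these vectors. A curved surrogate escapes because it can let the vectors vary from place to place.

Theorem~\ref{thm:main} belongs to the tradition of universality theorems begun by Mn\"ev~\cite{mnev}; see also~\cite{rg96}. The nearest analogues concern nonnegative matrix factorization, which can require irrational numbers~\cite{ckmsw} and is universal~\cite{shitov}. We borrow three ideas from this tradition and from polytope theory: arithmetic by parallel lines, which goes back to von Staudt; storing unknowns as tiny perturbations of a fixed picture~\cite{ams20}; and regular tilings of zonotopes~\cite{bs92}. The rigidity argument is in the spirit of Shephard's study of Minkowski summands~\cite{shephard}.

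\section{Setting}

We follow the notation of~\cite{ffw22}, whose results we cite by their numbers in the first arXiv version.

\subsection{Notation and Losses}

Let $\Y$ be a finite label set and $\simplex$ the distributions on it. A loss $L:\R\to\reals^\Y_+$ has \emph{Bayes risk} $\risk L(p)=\inf_r\ip p{L(r)}$. A loss $\ell$ is \emph{discrete} if its report set $\R$ is finite; as an input to an algorithm, it is given by its full matrix of values. A set of reports is \emph{representative} if it contains an optimal report for every $p$. We write $\gamma(p)$ and $\Gamma(p)$ for the optimal reports of a target $\ell$ and a surrogate $L$, and $\gamma_r=\{p:r\in\gamma(p)\}$ and $\Gamma_u=\{p:u\in\Gamma(p)\}$ for their level sets.

A surrogate $L:\reals^d\to\reals_+^\Y$ is \emph{polyhedral with coefficients in $\F$}, or \emph{over $\F$}, if each $L(\cdot)_y$ is a maximum of finitely many affine functions with coefficients in $\F$. The expected value of a polyhedral loss always attains its minimum.

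We will often specify such a loss only on a nonempty polyhedron $K$ over $\F$. To extend it, add to every coordinate a large integer multiple of the largest violation of an inequality defining $K$. By Hoffman's bound~\cite{hoffman}, each point outside $K$ is then strictly worse, for every label, than its nearest point in $K$. This \emph{penalty extension} preserves nonnegativity, the Bayes risk, the minimizers, and the field.

\subsection{Calibration and Embedding}

A link $\psi:\reals^d\to\R$ is \emph{calibrated} if, for all $p\in\simplex$,
\[
\inf\{\ip p{L(u)}:\psi(u)\notin\gamma(p)\}>\risk L(p).
\]
For discrete targets this condition is equivalent to consistency. A weaker condition is \emph{indirect elicitation}: every $\Gamma_u$ is contained in some $\gamma_r$.

The surrogate $L$ \emph{embeds} $\ell$ if there is an injection $\varphi$ from a representative set of $\ell$ to $\reals^d$ with $L(\varphi(r))=\ell(r)$ and $\Gamma_{\varphi(r)}=\gamma_r$. The \emph{embedding dimension} of $\ell$ is the least $d$ for which a polyhedral such $L$ exists. For polyhedral $L$ and discrete $\ell$, we use three results from~\cite{ffw22}.
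\begin{itemize}\setlength{\itemsep}{0pt}
\item $L$ embeds $\ell$ if and only if $\risk L=\risk\ell$ (Proposition 2).
\item If $L$ embeds $\ell$, then it has a calibrated link (Theorem 2).
\item $L$ has a calibrated link if and only if it indirectly elicits $\gamma$ (\S~2.3 and Theorem 8).
\end{itemize}

\subsection{Systems of Equations}

\begin{definition}[Bounded system]\label{def:system}
A \emph{bounded system} in unknowns $\xi_1,\dots,\xi_m$ consists of affine equations with rational coefficients, equations $\xi_a\xi_b=\xi_c$, and an integer $B$ such that every real solution lies in $[-B,B]^m$.
\end{definition}

Real solvability of bounded systems is $\ER$-hard. Indeed, it is $\ER$-complete to decide whether equations of the forms $x=1$, $x+y=z$, and $xy=1$ have a solution with all unknowns in $[1/2,2]$~\cite{aam22}. Replace each range condition by $(x-1/2)(2-x)=s^2$ with a new unknown $s$, and name the intermediate expressions. The result is a bounded system with $B=2$.

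\section{Planar Surrogates for Weighted Hamming Losses}\label{sec:planar}

Let $E$ be a finite set of binary \emph{questions}, and give each label $y$ a weight vector $w^y\in\Q^E$. The \emph{weighted Hamming loss} has reports $\sigma\in\{-1,1\}^E$ and values
\begin{equation}\label{eq:hamming}
\ell(\sigma)_y=\|w^y\|_1-\ip{w^y}{\sigma}.
\end{equation}
Write $w^p=\sum_yp_yw^y$. Then $\sigma$ is optimal for $p$ exactly when $\sigma_ew^p_e\ge0$ for every $e$. The same holds after restricting $\ell$ to a representative set, and both lemmas below apply to such restrictions. Call $e$ \emph{contested} if $w_e:=(w^y_e)_{y\in\Y}$ has both a positive and a negative entry.

\subsection{From surrogates to vectors}

A polyhedral surrogate may cross the decision boundary of a question at many places. In the plane, it must cross in the same direction every time.

\begin{lemma}\label{lem:rigid}
Let $L$ be a polyhedral loss on $\reals^2$ over $\F$ with a calibrated link to~\eqref{eq:hamming}. There are vectors $V_e\in\F^2$, one for each contested $e$, with the following property. Whenever $p\in\simplex$ and $p_y>0$, there is $G_y\in\reals^2$ such that
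\begin{equation}\label{eq:rigid}
\ip{G_y}{V_e}=w^y_e\qquad\text{for all contested $e$ with $w^p_e=0$.}
\end{equation}
\end{lemma}

\begin{proof}
Draw the coordinate axes and every line on which two affine pieces of one coordinate of $L$ agree. These lines cut the plane into pointed polyhedra on which $L$ is affine. Hence every expected loss is minimized at a crossing of two of the lines, which is a point of $\F^2$.

Call the maximal regions of linearity of $\risk L$ in $\simplex$ \emph{cells}. For each cell $C$, choose such a minimizer $u_C$ at an interior point of $C$. Then $\Gamma_{u_C}=C$, and distinct cells have distinct vectors $L(u_C)$.

For any $p$, the function $\sum_yp_yL(\cdot)_y$ is constant on the convex set $\Gamma(p)$. Its summands are convex, so $L(\cdot)_y$ is affine on $\Gamma(p)$ whenever $p_y>0$. Let $G_y$ be the gradient of an affine extension to $\reals^2$.

Fix a contested $e$. The set $H_e=\{p\in\simplex:w^p_e=0\}$ meets the relative interior of $\simplex$. By indirect elicitation, each cell lies on one side of $H_e$. Thus $H_e$ is a finite union of \emph{walls}, meaning common facets of two cells $C,C'$ on opposite sides. The linear span of a wall is $w_e^\perp$, and $L(u_C)-L(u_{C'})$ is orthogonal to it. Therefore
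\[
L(u_C)-L(u_{C'})=t\,w_e\qquad\text{for some nonzero }t\in\F.
\]
Assign this wall the vector $V=(u_C-u_{C'})/t$. If $p$ lies on the wall, then $u_C,u_{C'}\in\Gamma(p)$, and so $\ip{G_y}V=w^y_e$ whenever $p_y>0$. It remains to show that all walls in $H_e$ receive the same vector.

Suppose two distinct walls, with vectors $V,V'$, share a point $p$ of full support. Let $G$ be the $|\Y|\times2$ matrix with rows $G_y$ at $p$. Then $GV=GV'=w_e$, and the range of $G$ contains $L(u_C)-L(u_{C'})$ for all cells $C,C'$ containing $p$. If all these differences were multiples of $w_e$, then near $p$ the function $\risk L$ would be linear on each side of $H_e$. Only two cells would contain $p$, and the two walls would coincide. Hence $G$ has rank two, and $V=V'$.

Finally, the full-support part of $H_e$ is connected and is covered by finitely many closed walls, each of which meets it. So the vector is the same on all walls.
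\end{proof}

\subsection{From vectors to embeddings}

Let $V=(V_e)_{e\in E}$ be pairwise linearly independent vectors in $\reals^2$, with $|E|\ge3$. Each $w\in\reals^E$ defines an arrangement of lines $\{\theta:\ip\theta{V_e}=w_e\}$. Let $\theta_{ef}(w)$ be the crossing of lines $e$ and $f$. For a triple $\tau=(e,f,g)$ of distinct questions, let $D_\tau(V,w)$ be the determinant with rows $(V_e,w_e)$, $(V_f,w_f)$, $(V_g,w_g)$. A column operation gives
\begin{equation}\label{eq:det}
D_{efg}(V,w)=\det(V_e,V_f)\,\bigl(w_g-\ip{\theta_{ef}(w)}{V_g}\bigr).
\end{equation}
In particular, $D_\tau$ vanishes exactly when the three lines are concurrent. We obtain an embedding whenever the arrangements of all labels are degenerations of a single arrangement without triple points.

\begin{lemma}\label{lem:embed}
Suppose $V_e\in\F^2$, and some $h\in\reals^E$ satisfies $D_\tau(V,h)\ne0$ and $D_\tau(V,h)D_\tau(V,w^y)\ge0$ for all $\tau$ and $y$. Then a polyhedral loss on $\reals^2$ over $\F$ embeds~\eqref{eq:hamming}.
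\end{lemma}

\begin{proof}
Put $\pi(\sigma)=\sum_e\sigma_eV_e$ and $Z=\pi([-1,1]^E)$. For $u\in Z$, linear programming duality gives
\[
\Phi_w(u):=\max_{\sigma\in[-1,1]^E,\ \pi(\sigma)=u}\ip w\sigma
=\min_{\theta\in\reals^2}\Bigl(\ip\theta u+\sum_e|w_e-\ip\theta{V_e}|\Bigr).
\]
For $w=h$, the minimum is attained at some $\theta_{ef}(h)$. By complementary slackness, a maximizer satisfies
\begin{equation}\label{eq:square}
\sigma_g=\sgn\bigl(h_g-\ip{\theta_{ef}(h)}{V_g}\bigr)\qquad(g\ne e,f).
\end{equation}
These equations and $\pi(\sigma)=u$ determine it uniquely; call it $\sigma(u)$.

The sign hypothesis is linear in $w^y$, so it holds for every $w^p$. By~\eqref{eq:det}, the pair $\sigma(u),\theta_{ef}(w^p)$ satisfies complementary slackness for $w^p$ as well. Hence $\Phi_{w^p}(u)=\ip{w^p}{\sigma(u)}=\sum_yp_y\Phi_{w^y}(u)$.

On $Z$, set $L(u)_y=\|w^y\|_1-\Phi_{w^y}(u)$, and take a penalty extension. This loss is nonnegative and polyhedral over $\F$. Since $\max_Z\Phi_{w^p}=\|w^p\|_1$, we have $\risk L=\risk\ell$.
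\end{proof}

\section{Encoding Equations in a Discrete Loss}\label{sec:encode}

We now prove Theorem~\ref{thm:main}. We first rewrite the system as conditions of the form~\eqref{eq:rigid} on triples of vectors. We then build labels which impose these conditions and leave room in every other inequality of Lemma~\ref{lem:embed}.

Four small positive rationals $\epsilon,\eta,\mu,\delta$ appear, chosen in that order. At each choice, let $H\ge2$ bound the size of the construction and the numerators and denominators of all numbers fixed so far. Every requirement will ask that an error, at most $H^{O(1)}$ times the new parameter, be below a margin of at least $H^{-O(1)}$, with absolute exponents. The value $H^{-C}$ therefore works for a large absolute constant $C$, and all four parameters have polynomial bit length. The notations $O(\delta)$ and $O(\mu)$ hide such factors $H^{O(1)}$.

\subsection{Triangle tests}

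Take nodes $1,\dots,N$, and a vector $V_{ij}\in\reals^2$ for each pair $i<j$, with the convention $V_{ji}=-V_{ij}$. Our reference configuration is
\[
P_i=(2^i,4^i),\qquad P_{ij}=P_j-P_i.
\]
The slopes $2^i+2^j$ are distinct, so the $P_{ij}$ with $i<j$ are pairwise independent.

A \emph{test} on the triangle $(o,i,j)$ is a triple $t=(t_{oi},t_{ij},t_{oj})$. The configuration $V$ \emph{passes} it if some $G\in\reals^2$ satisfies $\ip G{V_e}=t_e$ on the three edges. We use two kinds of constraints.
\begin{itemize}
\item A \emph{rigid} constraint with ratio $\rho$ consists of the tests $(1,0,1)$ and $(0,1,\rho)$. Passing both is equivalent to $V_{oi},V_{ij}$ being independent and $V_{oj}=V_{oi}+\rho V_{ij}$.
\item A \emph{sliding} constraint consists of the test $(1,0,1)$ alone. Passing it implies $V_{oj}-V_{oi}\parallel V_{ij}$, where $\parallel$ denotes linear dependence. The converse holds if $V_{oi},V_{ij}$ are independent.
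\end{itemize}

\begin{lemma}\label{lem:tests}
From a bounded system $S$ and a small rational $\delta>0$, one can compute in polynomial time rigid and sliding constraints on distinct triangles such that the following hold.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] The triangles do not depend on $\delta$, each of their edges belongs to a rigid triangle, and all ratios are $1+O(\delta)$.
\item[(b)] If vectors in $\F^2$ pass all tests, then $S$ has a solution over $\F$.
\item[(c)] If $S$ has a solution over $\F$, then some vectors in $\F^2$ with $V=P+O(\delta)$ pass all tests.
\end{enumerate}
\end{lemma}

\begin{proof}
Begin with \emph{base nodes} $1,2,3$, and two further base nodes $i_a,j_a$ for each unknown $\xi_a$. Make every base triangle $(1,i,j)$ with $1<i<j$ rigid with ratio $1$. These constraints force $V_{ij}=x_j-x_i$ on all base pairs, for some points $x_i$, and they force $X=x_2-x_1$ and $X'=x_3-x_1$ to be independent.

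We can impose any condition of the form
\begin{equation}\label{eq:parallel}
\sum_i\lambda_ix_i\ \parallel\ x_k-x_j,\qquad\text{where }\sum_i\lambda_i=0\text{ and }j\ne k.
\end{equation}
To do so, list all base nodes as $v_1=j,v_2,\dots,v_q=k$. Summation by parts gives $\sum_i\lambda_ix_i=\sum_{l<q}c_l(x_{v_{l+1}}-x_{v_l})$, where $c_l=\sum_{l'>l}\lambda_{v_{l'}}$. Add a new node $o$. Make $(o,v_l,v_{l+1})$ rigid with ratio $1+\delta c_l$, and make $(o,j,k)$ sliding. The rigid constraints give
\[
V_{ok}-V_{oj}=(x_k-x_j)+\delta\sum_i\lambda_ix_i,
\]
so the sliding constraint implies~\eqref{eq:parallel}. Conversely, suppose~\eqref{eq:parallel} holds and $x_i=P_i+O(\delta)$. Set $V_{oj}=P_{oj}$ and define the other $V_{ov_l}$ by the rigid relations. All these vectors are within $O(\delta)$ of their reference values, hence pairwise independent, and they pass the new tests.

For a base node $i$, write $P_i-P_1=\alpha_iP_{12}+\alpha_i'P_{13}$, and define its \emph{shift}
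\[
s_i=x_i-x_1-\alpha_iX-\alpha_i'X'.
\]
For each unknown, impose $s_{i_a}\parallel X$, $s_{j_a}\parallel X'$, and $s_{i_a}-s_{j_a}\parallel X-X'$. All three have the form~\eqref{eq:parallel}. Together they say exactly that, for some scalar $\xi_a$,
\begin{equation}\label{eq:shifts}
s_{i_a}=\delta\xi_aX,\qquad s_{j_a}=\delta\xi_aX'.
\end{equation}
An affine equation $b_0+\sum_ab_a\xi_a=0$ is then equivalent to
\[
\delta b_0X+\sum_ab_as_{i_a}\ \parallel\ X'.
\]
For an equation $\xi_a\xi_b=\xi_c$, put $i=i_a$ and impose
\[
\alpha_is_{i_b}+\alpha_i's_{j_b}+\delta s_{i_c}\ \parallel\ x_i-x_1.
\]
In the basis $X,X'$, the two sides are $\delta(\alpha_i\xi_b+\delta\xi_c,\ \alpha_i'\xi_b)$ and $(\alpha_i+\delta\xi_a,\ \alpha_i')$. Their determinant is $\delta^2\alpha_i'(\xi_c-\xi_a\xi_b)$, and $\alpha_i'\ne0$ because $P_1,P_2,P_i$ are not collinear.

Statement (a) holds by construction. For (b), take $x_1=0$ and $x_i=V_{1i}$, and read the solution from~\eqref{eq:shifts}. For (c), take $x_i=P_i$ for $i\le3$ and define the other base points by~\eqref{eq:shifts}. Since $|\xi_a|\le B$, we have $x_i=P_i+O(\delta)$. Extend to the added nodes as above, and put $V=P$ on unused edges.
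\end{proof}

\subsection{A line arrangement}

Each pair $i<j$ will be a question, and we identify a triangle $T$ with its three edges. We need an arrangement in which any one constrained triangle can be collapsed to a point without disturbing the rest.

\begin{lemma}\label{lem:arrangement}
In polynomial time, one can enlarge the set of pairs to a set $E$ with pairwise independent vectors $P_e\in\Q^2$, and find $h\in\Q^E$ and a vector $h^T\in\Q^E$ for each constrained triangle $T$, such that:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] $\chi_\tau:=\sgn D_\tau(P,h)$ is nonzero for every triple $\tau$;
\item[(b)] $h^T$ vanishes on $T$, and $\chi_\tau D_\tau(P,h^T)>0$ for every triple $\tau$ other than $T$;
\item[(c)] for $T\ne T'$, some $g\in E$ has $h^T_gh^{T'}_g<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M=8^{N+1}$ and $h^0_{ij}=M^j-M^i$. For three distinct edges, $D_\tau(P,h^0)$ is a combination of their values $h^0_e$ with nonzero integer coefficients of magnitude at most $2\cdot8^N$. Hence it equals $\sum_i\nu_iM^i$ with integers $|\nu_i|<M$, and it vanishes only if every $\nu_i$ does. Unless the edges form a triangle, some node $i$ meets exactly one of them, and then $\nu_i\ne0$. For a triangle the three rows are dependent. So the concurrent triples of $h^0$ are precisely the triangles, and their points of concurrency are distinct.

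For each two constrained triangles, add a question $g$ whose line $\{\theta:\ip\theta{P_g}=h^0_g\}$ strictly separates their two points. Choose it parallel to no earlier line and through no earlier crossing. This can be done greedily within a polynomial-size grid of perturbations of the perpendicular bisector, as only polynomially many directions and offsets are excluded.

Let $\zeta$ equal $4$ on every question. For $T=\{ij,jk,ik\}$ with $i<j<k$, obtain $\zeta^T$ from $\zeta$ by changing these three entries to $3,3,6$. On any triangle $i'<j'<k'$, the determinant $D_\tau(P,w)$ is a fixed nonzero multiple of $w_{i'j'}+w_{j'k'}-w_{i'k'}$. This expression equals $4$ for $\zeta$. For $\zeta^T$ it equals $0$ on $T$, and is at least $2$ on any other triangle, since that triangle shares at most one edge with $T$.

Put $h=h^0+\epsilon\zeta$. Let $\theta^T$ be the common point of the three lines of $T$ in the arrangement $h^0+\epsilon\zeta^T$, and put
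\[
h^T_e=h^0_e+\epsilon\zeta^T_e-\ip{\theta^T}{P_e}.
\]
The last term changes no determinant. For small $\epsilon$, the nonzero determinants of $h^0$ keep their signs and the strict separations persist, giving (a)--(c).
\end{proof}

Choose $\eta>0$ so small that, whenever $\|V-P\|_\infty\le\eta$ and $\|w-h^T\|_\infty\le2\eta$,
\begin{equation}\label{eq:margin}
\begin{gathered}
\sgn\det(V_e,V_f)=\sgn\det(P_e,P_f)\quad\text{for all }e,f,\\
\chi_\tau D_\tau(V,h)\ge\eta\quad\text{for all }\tau,\qquad
\chi_\tau D_\tau(V,w)\ge\eta\quad\text{for all }\tau\ne T.
\end{gathered}
\end{equation}
We take $\delta$ small enough that all ratios lie in $[0,2]$ and all perturbations of $P$ of size $O(\delta)$ below are at most $\eta$.

\subsection{The target loss}

\begin{construction}\label{const:loss}
For each test $t$ on a constrained triangle $T$, regard $t$ as a vector in $\Q^E$, using $t_{ji}=-t_{ij}$ and putting zeros outside $T$. Create two labels with weights $h^T+\eta t$ and $h^T-\eta t$. Let $\R$ be the set of sign vectors $\bigl(\sgn(h_e-\ip\theta{P_e})\bigr)_e$ of the open regions of the arrangement $(P,h)$. The target $\ell$ is the weighted Hamming loss restricted to $\R$.
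\end{construction}

There are $O(|E|^2)$ regions, so the loss matrix is computable in polynomial time. Clearing denominators makes it integral and affects none of our claims.

Although the constraints may be jointly infeasible, each one can be met on its own. For a constrained triangle $T=(o,i,j)$, let $V^T$ agree with $P$, except that $V^T_{oj}=P_{oi}+\rho P_{ij}$ if $T$ is rigid with ratio $\rho$. Then $V^T=P+O(\delta)$ passes the tests of $T$.

\begin{lemma}\label{lem:representative}
The set $\R$ is representative for the full weighted Hamming loss, whether or not $S$ is solvable.
\end{lemma}

\begin{proof}
For a triple $\tau$ that is not a constrained triangle, put $V^\tau=P$. Every label satisfies $\chi_\tau D_\tau(V^\tau,w^y)\ge0$: the determinant vanishes if the label was created for $\tau$, and otherwise~\eqref{eq:margin} applies. The vector $h$ satisfies all these inequalities strictly. Given $p$, we can therefore find $w$ arbitrarily close to $w^p$ which satisfies them strictly and has no zero coordinate. If $w$ is close enough, $\sigma=\sgn w$ is optimal for $p$.

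To see that $\sigma\in\R$, we show that the open halfplanes $\{\theta:\sigma_e(h_e-\ip\theta{P_e})>0\}$ intersect. By Helly's theorem, it suffices to consider one triple $\tau$. Write $\chi_\tau D_\tau(P,\cdot)=\ip\lambda\cdot$ on $\reals^\tau$; all three coordinates of $\lambda$ are nonzero. As $\theta$ varies, $(h_e-\ip\theta{P_e})_{e\in\tau}$ fills a plane on which $\ip\lambda\cdot$ is a positive constant. This plane meets every open orthant except that of $-\lambda$. The coefficients of $\chi_\tau D_\tau(V^\tau,\cdot)$ have the same signs as $\lambda$, so $w|_\tau$ is not in that orthant.
\end{proof}

\begin{proposition}\label{prop:equivalence}
For $d=2$, the loss of Construction~\ref{const:loss} satisfies the equivalence in Theorem~\ref{thm:main}.
\end{proposition}

\begin{proof}
(i) $\Rightarrow$ (ii): Take $V$ from Lemma~\ref{lem:tests}(c), with $V=P$ on the added questions. For a label $y$ created for $T$, the restriction of $w^y$ to $T$ is $\pm\eta t$. Since $V$ passes $t$, we have $D_T(V,w^y)=0$. All other determinants have the required sign by~\eqref{eq:margin}. Lemmas~\ref{lem:embed} and~\ref{lem:representative} give an embedding over $\F$.

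(ii) $\Rightarrow$ (iii): This is~\cite[Theorem 2]{ffw22}.

(iii) $\Rightarrow$ (i): By Lemma~\ref{lem:representative}, we may apply Lemma~\ref{lem:rigid}. Every constrained edge belongs to a rigid triangle, where one of the tests is nonzero on it, so it is contested. For a test $t$ on $T$, let $p$ be uniform on its two labels. Then $w^p=h^T$ vanishes on $T$, and~\eqref{eq:rigid} gives $G$ with $\ip G{V_e}=\eta t_e$ on $T$. Thus $V$ passes every test, and Lemma~\ref{lem:tests}(b) applies.
\end{proof}

The other assertion of Theorem~\ref{thm:main} is that convex surrogates face no such obstruction.

\begin{proposition}\label{prop:convex}
The loss of Construction~\ref{const:loss} has a calibrated convex surrogate on $\reals^2$, whether or not $S$ is solvable.
\end{proposition}

The idea is as follows. Lemma~\ref{lem:embed} tiles a polygon by parallelograms, and each constrained triangle corresponds to a hexagon formed by three of them. We redraw each hexagon with its own vectors $V^T$, and absorb the mismatch by bending the other tiles. A small convex term on those tiles compensates for the bending, and its symmetry leaves the decision boundaries in place. The proof is in Appendix~\ref{app:convex}.

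\subsection{Higher dimensions}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:equivalence} and~\ref{prop:convex} settle $d=2$. Suppose $\ell$ works in dimension $d$. Add two labels $+$ and $-$, and define $\ell'$ on $\R\times\{+,-\}$ by charging $\ell$ to the first component on old labels, and 0-1 loss to the second component on new labels. Using half the hinge loss on a new coordinate turns an embedding, or a calibrated convex surrogate, for $\ell$ into one for $\ell'$.

It remains to turn a calibrated polyhedral $L$ for $\ell'$ on $\reals^{d+1}$ into one for $\ell$ on $\reals^d$, over the same field $\F$. Choose a rational distribution $q$ with support $\{+,-\}$ that is not a breakpoint of $\risk L$ along this edge of the simplex. Then $L(\cdot)_+$ and $L(\cdot)_-$ are each constant on $\Gamma(q)$. An interior point of $\Gamma(q)$ would minimize both, by convexity, contradicting indirect elicitation. Hence $\Gamma(q)$ is a polyhedron over $\F$ of dimension at most $d$.

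Let $p$ be a distribution on the old labels, and let $u$ minimize $\ip pL$ over $\Gamma(q)$. By Hoffman's bound, $\ip qL$ grows at least linearly with the distance from $\Gamma(q)$, while $\ip pL$ is Lipschitz. So $u$ is optimal for $(1-t)q+tp$ for small $t>0$. The first component of its linked report is therefore $\ell$-optimal for $p$. Restrict $L$ to the old labels and to $\Gamma(q)$, and take a penalty extension within a hyperplane over $\F$ containing $\Gamma(q)$. The result indirectly elicits the property of $\ell$, so it has a calibrated link.
\end{proof}

\section{Applications to Embedding Dimension}\label{sec:apps}

To prove Theorems~\ref{thm:complexity} and~\ref{thm:coefficients}, we use a description of embeddings in terms of the embedded points alone; compare the convex envelopes discussed in~\cite[\S~8]{ffw22}. Given $\varphi:\R\to\reals^d$, define on $\conv\varphi(\R)$
\[
L^\varphi(u)_y=\min\Bigl\{\sum_r\lambda_r\ell(r)_y:\lambda\in\Delta_\R,\ \sum_r\lambda_r\varphi(r)=u\Bigr\}.
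\]
By the minimax theorem, a vector $z$ satisfies $\ip pz\ge\risk\ell(p)$ for all $p$ exactly when it is coordinatewise at least some mixture of the vectors $\ell(r)$.

\begin{lemma}\label{lem:envelope}
A rational discrete loss $\ell$ has a polyhedral embedding on $\reals^d$ over $\F$ if and only if some $\varphi:\R\to\F^d$ satisfies $\ip p{L^\varphi(u)}\ge\risk\ell(p)$ for all $p$ and all $u\in\conv\varphi(\R)$. Given such an embedding $L$, one can choose $\varphi$ with $L(\varphi(r))\le\ell(r)$ for all $r$.
\end{lemma}

\begin{proof}
We always have $L^\varphi(\varphi(r))\le\ell(r)$. The condition therefore makes the Bayes risks equal, and a penalty extension of $L^\varphi$ embeds $\ell$. Conversely, let $L$ embed $\ell$. Each $\ell(r)$ is at least a mixture of embedded loss vectors, so by convexity the linear system $L(u)\le\ell(r)$ is feasible. Choose a solution $\varphi(r)\in\F^d$. Convexity then gives $L^\varphi\ge L$.
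\end{proof}

\subsection{Computational complexity}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
Hardness follows from Theorem~\ref{thm:main} with $\F=\reals$. For membership in $\ER$, it suffices to give a real certificate that a real RAM can check in polynomial time~\cite{ehm20}.

Guess $k\le d$ and a map $\varphi:\R\to\reals^k$ whose image affinely spans $\reals^k$. Form the arrangement of all hyperplanes spanned by these points; when $k=0$, its only vertex is the single point of $\reals^0$. Since $d$ is fixed, there are polynomially many vertices. Every $L^\varphi(\cdot)_y$ is affine on each cell within $\conv\varphi(\R)$, so the condition of Lemma~\ref{lem:envelope} need only be checked at the vertices $u$ in this hull.

For each such $u$, guess $\lambda\in\Delta_\R$ and affine functions $A_y$. Check that $A_y(\varphi(r))\le\ell(r)_y$ for all $r,y$, and that $A_y(u)\ge\sum_r\lambda_r\ell(r)_y$ for all $y$. By linear programming duality, these objects exist exactly when $L^\varphi(u)$ is at least a mixture of loss vectors.
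\end{proof}

\subsection{Coefficients of optimal surrogates}

\begin{proof}[Proof of Theorem~\ref{thm:coefficients}]
(a) Let $f$ be the minimal polynomial of $\alpha$, and let $[a,b]$ be a rational interval containing $\alpha$ and no other root. Naming intermediate expressions turns $f(x)=0$, $(x-a)(b-x)=s^2$ into a bounded system. It is solvable, and every real solution has $x=\alpha$. Apply Theorem~\ref{thm:main} to the field generated by the coefficients of the surrogate.

(b) Apply Construction~\ref{const:loss} to $\xi_0=1/2$ and $\xi_a=\xi_{a-1}^2$ for $1\le a\le k$. The unique solution is rational and has $\xi_k=2^{-2^k}$. Suppose a calibrated surrogate has rational coefficients of at most $b$ bits. The crossings $u_C$ in Lemma~\ref{lem:rigid} have $O(b)$ bits, so the vectors $V_e$ have $O(b)+k^{O(1)}$ bits. Equation~\eqref{eq:shifts} recovers $\xi_k$ from three of these vectors with a constant number of arithmetic operations. Hence $2^k\le O(b)+k^{O(1)}$.

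(c) Let $\ell$ be the planar loss for the equation $x^2=2$. It has an embedding $L_0$ on $\reals^2$, but no rational embedding in dimension at most $2$. Add a report $\bot$ and two labels $+,-$, setting
\[
\ell^\circ(r)=(\ell(r),1,0),\qquad\ell^\circ(\bot)=(0,0,1).
\]
On the pyramid $\{(su,s):u\in K,\ 0\le s\le1\}$, where $K$ is the hull of the embedded points, the polyhedral loss $(sL_0(u),s,1-s)$ has the same Bayes risk as $\ell^\circ$. Our target consists of $k$ copies of $\ell^\circ$ on disjoint label sets: a report is a $k$-tuple, and a label of copy $i$ evaluates component $i$. Taking products embeds it in $\reals^{3k}$.

Now let $L$ be a rational embedding of this target on $\reals^d$. Choose a rational $\varphi$ as in Lemma~\ref{lem:envelope}, translated so that $\varphi(\bot,\dots,\bot)=0$. Let $\varphi_i(r)$ be the image of the tuple with $r$ in position $i$ and $\bot$ elsewhere. Let $U_i$ be the span of $\varphi_i(\R)$, and put
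\[
W_i=\Bigl(\sum_jU_j\Bigr)\Big/\sum_{j\ne i}U_j.
\]
The natural map from $\sum_jU_j$ to $\bigoplus_iW_i$ is onto. It thus suffices to show that $\dim W_i\ge4$.

Consider nonnegative weights $q$ on the labels of copy $i$ for which $\bot$ is optimal. The origin then minimizes $\ip qL$, with $L(0)_y=\ell^\circ(\bot)_y$ on the support of $q$. Choose subgradients $g_y\in\partial L(0)_y$ with $\sum_yq_yg_y=0$. For $y$ in that support and $r\in\R$,
\[
\ip{g_y}{\varphi_i(r)}\le\ell^\circ(r)_y-\ell^\circ(\bot)_y,\qquad
\ip{g_y}{\varphi_j(r)}\le0\quad(j\ne i).
\]
The inequalities on the right have $q$-weighted sum zero, so they are equalities. Hence these $g_y$ define functionals on $W_i$.

Taking $q=(0,1,1)$ gives $\ip{g_+}{\varphi_i(r)}=1$ for all $r$. Thus the image of $\varphi_i(\R)$ in $W_i$ has affine dimension at most $\dim W_i-1$. Next, for $p\in\simplex$, take $q=(p,1,1+\risk\ell(p))$. We obtain $\ip{g_y}{\varphi_i(r)}\le\ell(r)_y$ whenever $p_y>0$, and
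\[
\sum_{y\in\Y}p_y\ip{g_y}{\varphi_i(r)}
=-\ip{g_+}{\varphi_i(r)}-(1+\risk\ell(p))\ip{g_-}{\varphi_i(r)}\ge\risk\ell(p).
\]
So the envelope of $\ell$ over this image is at least $g_y$ in coordinate $y$, and it satisfies the condition of Lemma~\ref{lem:envelope}. This gives a rational embedding of $\ell$ in dimension $\dim W_i-1$, which must be at least $3$.
\end{proof}

\section{Conclusion}

The embedding framework produces rational polyhedral surrogates for every rational target. We have shown that no comparably simple construction can also minimize the prediction dimension: from dimension two onward, it would have to solve general polynomial systems and output their solutions. Dimension two is the first in which Theorem~\ref{thm:main} can hold, given the equivalence of embeddings and convex surrogates on the line~\cite{ffw20}. Several questions remain.

\paragraph{The price of rational coefficients}
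Theorem~\ref{thm:coefficients}(c) gives a factor of $4/3$ for embeddings in arbitrarily high dimension. For general polyhedral surrogates, we have shown a loss of only one dimension. We do not know whether either ratio can be unbounded.

\paragraph{Planar polyhedral surrogates}
Our membership argument is specific to embeddings. We do not know whether the existence of an arbitrary calibrated polyhedral surrogate on $\reals^2$ is also in $\ER$, as we have no bound on the number of pieces it might need.

\paragraph{Structured targets}
Our losses use exact ties among many labels and weights of very different sizes. It would be useful to identify natural families, such as those with few labels or much symmetry, whose optimal embeddings are rational and efficiently computable.

\appendix
\section{Existence of a Convex Planar Surrogate}\label{app:convex}

Here we prove Proposition~\ref{prop:convex}. We use the notation of Lemma~\ref{lem:embed} with $V=P$.

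\subsection{The tiling}

Let $Q_{ef}$ be the square face of $[-1,1]^E$ defined by~\eqref{eq:square}, and let $\Sigma$ be the union of these squares. Its vertex set is $\R$. Each point of $\Sigma$ is the unique maximizer $\sigma(u)$ at its image $u$, so $\pi:\Sigma\to Z$ is a homeomorphism. The images of the squares tile $Z$ face to face. As no two $P_e$ are parallel, every vertex of the tiling on the boundary of $Z$ is a corner of $Z$.

On $\pi(Q_{ef})$, the function $u\mapsto-\ip w{\sigma(u)}$ has gradient $-\theta_{ef}(w)$. Call the jump in its normal derivative across an edge the \emph{fold} at that edge. By~\eqref{eq:det}, the fold between adjacent squares $Q_{ef}$ and $Q_{eg}$ is a fixed nonzero multiple of $D_{efg}(P,w)$. It is positive for $w=h$, since $-\Phi_h$ is convex. By~\eqref{eq:margin}, a label created for $T$ therefore has folds that are positive, with a margin independent of $\delta$, except where $\{e,f,g\}=T$.

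For each constrained triangle $T$, let the \emph{hexagon} $\Sigma_T$ be the union of the three squares $Q_{ef}$ with $e,f\in T$. By Lemma~\ref{lem:arrangement}(b) and~\eqref{eq:det}, we have $\sigma_g=\sgn h^T_g$ on $\Sigma_T$ for every $g\notin T$. Lemma~\ref{lem:arrangement}(c) thus makes the hexagons pairwise disjoint. Call all remaining squares \emph{ordinary}.

\subsection{Bending the ordinary squares}

We define a displacement $J:\Sigma\to\reals^2$. On $\Sigma_T$, set
\[
J(\sigma)=\sum_{e\in T}\sigma_e(V^T_e-P_e).
\]
Set $J=0$ at vertices outside the hexagons, and interpolate affinely along all edges.

On an ordinary square, use its two free coordinates $z\in[-1,1]^2$, and write
\[
a=\max(|z_1|,|z_2|),\qquad b=\min(|z_1|,|z_2|).
\]
Fix a smooth function $\omega$ equal to $0$ on $[0,1/3]$ and to $1$ on $[2/3,1]$. Extend $J$ from the boundary by $J(z)=\omega(a)\,a\,J(z/a)$, with $J(0)=0$. The diagonals divide the square into four closed \emph{quarters}, and $aJ(z/a)$ is linear on each. So on each quarter, $J$ and its first two derivatives are $O(\delta)$.

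Put $\pi'=\pi+J$. For small $\delta$, the map $J\circ\pi^{-1}$ has Lipschitz constant below $1$, so $\pi'$ is a homeomorphism onto its image $Z'$. Boundary edges remain segments and corners remain strictly convex, so $Z'$ is a convex polygon.

Next define $\kappa:\Sigma\to[-1,0]$ to be zero on hexagons, and
\[
\kappa=a^2-1+\tfrac14b^2(1-a)^2
\]
on ordinary squares. It vanishes on their boundaries, so it is continuous. We record three properties.
\begin{enumerate}
\item[(K1)] On a quarter, in coordinates $(b,a)$ with $b$ now signed, its Hessian is
\[
\begin{pmatrix}(1-a)^2/2&-b(1-a)\\-b(1-a)&2+b^2/2\end{pmatrix},
\]
with determinant $(1-a)^2(1-3b^2/4)$. This matrix is positive semidefinite, and uniformly positive definite for $a\le2/3$.
\item[(K2)] Its fold across a diagonal is a positive constant times
\[
(\partial_a\kappa-\partial_b\kappa)|_{b=a}=2a-\tfrac12a(1-a)\ge\tfrac32a.
\]
\item[(K3)] In each coordinate $z_i$, it is even, is $3$-Lipschitz, and has derivative zero at $z_i=0$.
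\end{enumerate}
Define the surrogate on $Z'$ by
\[
L(\pi'(\sigma))_y=\|w^y\|_1-\ip{w^y}\sigma+\mu\bigl(1+\kappa(\sigma)\bigr)\ \ge0.
\]

\subsection{Convexity}

Each $L(\cdot)_y$ is continuous and piecewise smooth on the convex set $Z'$. It suffices to check that its Hessian is positive semidefinite on each piece and that all its folds are nonnegative.

Consider first the edges of the squares. Passing from $-\ip{w^y}{\sigma(u)}$ to $L(\cdot)_y$ changes the gradients by $O(\mu+\delta)$. Every fold that had a positive margin thus stays positive for small $\mu$ and $\delta$. The remaining edges are interior to the hexagon $\Sigma_T$ for which $y$ was created. There $\kappa=0$, and $\pi'(\sigma)$ equals $\sum_{e\in T}\sigma_eV^T_e$ plus a constant. Since $V^T$ passes the tests of $T$, the function $L(\cdot)_y$ is affine on $\pi'(\Sigma_T)$, and those folds vanish. Every label is affine on each individual square of a hexagon.

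Now consider an ordinary square. Where $a\le1/3$, the map $\pi'=\pi$ is affine, and (K1) and (K2) give convexity. Where $a\ge2/3$, the map $\pi'$ is affine on each quarter, so (K1) gives the Hessian condition. Where $1/3\le a\le2/3$, the Hessian before bending is positive definite with margin proportional to $\mu$, and bending changes it by $O(\delta)$. The same comparison applies to the diagonal folds where $a\ge1/3$, by (K2). Since $\delta$ is chosen after $\mu$, all conditions hold.

The functions $L(\cdot)_y$ have a common Lipschitz constant $\Lambda$ on $Z'$. Extend each to $\reals^2$ by
\[
u\ \longmapsto\ \min_{v\in Z'}\bigl(L(v)_y+\Lambda\|u-v\|\bigr)+\Lambda\operatorname{dist}(u,Z').
\]
The extension is convex and satisfies $L(u)\ge L(\bar u)$, where $\bar u$ is the point of $Z'$ nearest to $u$.

\subsection{Calibration}

Write $\bar u=\pi'(\sigma)$ and define $\psi(u)=\sgn\sigma$, rounding zeros to $1$. This is a vertex of a square containing $\sigma$, so it lies in $\R$.

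Fix $p$, and let $\sigma$ minimize $-\ip{w^p}\sigma+\mu\kappa(\sigma)$ over $\Sigma$. We claim that
\begin{equation}\label{eq:signs}
\sigma_gw^p_g>0\qquad\text{whenever }w^p_g\ne0.
\end{equation}
By Lemma~\ref{lem:representative}, some vertex has objective value $-\|w^p\|_1$. If $\kappa(\sigma)=0$, comparison with that vertex gives $\ip{w^p}\sigma=\|w^p\|_1$, which implies~\eqref{eq:signs}.

Otherwise $\sigma$ is interior to an ordinary square $Q_{ef}$. Evenness in (K3) gives $\sigma_ew^p_e\ge0$, and the vanishing derivative rules out $\sigma_e=0$ when $w^p_e\ne0$. The same holds for $f$. Optimality at an interior point and the Lipschitz bound also give $|w^p_e|,|w^p_f|\le3\mu$. For any other $g$, the triple $\{e,f,g\}$ is not a constrained triangle, so averaging~\eqref{eq:margin} over labels yields
\[
\eta\le\chi_{efg}D_{efg}(P,w^p)=\chi_{efg}\det(P_e,P_f)\,w^p_g+O(\mu).
\]
For small $\mu$, it follows that $w^p_g$ has the sign of $\chi_{efg}\det(P_e,P_f)$. By~\eqref{eq:det} and~\eqref{eq:square}, that sign is $\sigma_g$, proving~\eqref{eq:signs}.

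The points of $\Sigma$ that violate~\eqref{eq:signs} form a compact set containing no minimizer, so their expected losses exceed the minimum by a positive constant. If $\psi(u)\notin\gamma(p)$, then $\bar u$ is the image of such a point. Since $L(u)\ge L(\bar u)$, the link $\psi$ is calibrated. \qed

\end{document}
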